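# Rational Zeros of D-finite Polynomials and Sampling of Sparse Orthogonal Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that a nonzero complex polynomial of degree at most $N$ has $\mathcal O(d\,r^{5+\log^*N})$ distinct rational zeros if it satisfies a nontrivial linear differential equation of order at most $r$ with polynomial coefficients of degree at most $d$ ($r\ge2$, $d\ge1$). The bound also holds for the zeros in a fixed $p$-adic field, where growth of order at least $\log^*N$ does occur. For $M$-term expansions in a fixed Jacobi, Laguerre or Hermite basis with rational parameters $>-1$, we obtain the degree-independent bound $\mathcal O(M^2)$. Such an expansion is therefore determined by its values at any $CM^2$ rational nodes, and we show that any $CM$ equidistant rational nodes also suffice. For rational coefficients and exact values, we reconstruct it from $CM^4$ arbitrary or $CM$ equidistant rational nodes in time polynomial in $N$ and the bit lengths.

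*Key words:* sparse polynomial expansions, Legendre polynomials, annihilating filters, D-finite polynomials, $p$-adic Descartes rule.

## 1. Introduction

A basic question in sparse recovery is which samples determine a function with few active terms. For monomials, Descartes' rule of signs shows that any $2M$ positive nodes determine an $M$-term polynomial, whatever its degree. For an expansion

$$f(x)=\sum_{j=1}^M c_jP_{e_j}(x),\qquad 0\le e_1<\dots<e_M\le N, \tag{1.1}$$

in orthogonal polynomials, no such rule can hold on the interval of orthogonality, where $P_N$ alone has $N$ zeros.

In (Peter, Plonka & Roşca, 2013), a Legendre expansion (1.1) is recovered by an annihilating filter from the values $f^{(k)}(1)$, $k<2M$. In particular, $f\neq0$ vanishes at $1$ to an order bounded in terms of $M$. That paper asks about other bases, about spherical harmonics, and about the use of function values in place of derivatives. The filter was extended to eigenfunctions of linear operators in (Peter & Plonka, 2013). Function values are used for Chebyshev and Pochhammer bases in (Lakshman & Saunders, 1995), and for Legendre and Jacobi bases in (Rauhut & Ward, 2012; Potts & Tasche, 2016; Hu et al., 2017; Gilbert et al., 2020). These methods prescribe their nodes or draw them at random.

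Descartes' rule also has an arithmetic counterpart. By (Lenstra, 1999), a sum of $M$ monomials has $\mathcal O(M^2\log M)$ distinct zeros in a fixed $p$-adic field; see also (Denef & van den Dries, 1988; Rojas, 2004). The arithmetic of single Legendre and Jacobi polynomials is studied in (Wahab, 1952) and in the recent preprints (Deng, 2026; Kadets & Mangoubi, 2026; Nguyen-Dang, 2026). We know of no analogue of Lenstra's theorem for Legendre expansions (1.1), or for polynomial solutions of general differential equations.

In this paper we show that a differential equation of bounded size already forces a polynomial to have very few rational zeros. Write $\log=\log_2$, $\log^{(0)}N=N$ and $\log^{(q+1)}N=\max\{1,\log\log^{(q)}N\}$, and let $\log^*N$ be the least $q$ with $\log^{(q)}N=1$. Let $r\ge2$, $d\ge1$, $N\ge2$, and suppose that a polynomial $f\ne0$ of degree at most $N$ satisfies

$$a_rf^{(r)}+\dots+a_1f'+a_0f=0,\qquad \deg a_i\le d, \tag{1.2}$$

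with polynomials $a_i$ that are not all zero. Our main result, Theorem 5, bounds the number of distinct rational zeros of $f$ by

$$C\,d\,r^{q+5}\log^{(q)}N\qquad\text{for every }q\ge1. \tag{1.3}$$

The constant is absolute, and nothing is assumed about the complex coefficients or the singularities of (1.2). With a constant depending on the field, (1.3) holds for the zeros in any finite extension of $\mathbb Q_p$. There the dependence on $N$ cannot be removed, since equations of fixed size admit polynomial solutions with $\log^*N$ zeros in $\mathbb Q_p$ (Theorem 11).

Theorem 5 yields sampling theorems for all polynomial families with differential equations of bounded size, and for spherical harmonics (Corollary 6). For a fixed classical basis with rational parameters, we remove $N$ altogether (Theorem 9). For these bases we also reconstruct expansions with rational coefficients from exact values at arbitrary rational nodes (Theorem 10). Our starting point is that the eigenvalues $n(n+1)$ behind the filter of Peter, Plonka and Roşca are $p$-adically bounded. The filter therefore controls $f$ on a whole $p$-adic disc whose radius does not depend on the degrees.

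## 2. Properties of polynomials over $p$-adic fields

Let $\Omega$ be an algebraic closure of $\mathbb Q_p$, with $|x|_p=p^{-v(x)}$ and $v(p)=1$, and let $K\subset\Omega$ be a finite extension of $\mathbb Q_p$. The fields $\mathbb C$ and $\Omega$ are isomorphic, and $\mathbb Q_p$ has finitely many extensions of each degree. An isomorphism thus maps all algebraic numbers of degree at most $D$ into one such field $K$, so it suffices to count zeros in $K$.

For $0\ne g=\sum g_k(x-c)^k\in\Omega[x]$, put $\|g\|_{c,\rho}=\max_k|g_k|_p\rho^k$. The indices attaining this maximum are called *central*. We use the following standard facts on Newton polygons.

- Central indices are nondecreasing in $\rho$.
- The largest central index is the number of zeros in $|x-c|_p\le\rho$.
- If the central index is unique, then $|g(x)|_p=\|g\|_{c,\rho}$ for $|x-c|_p=\rho$.

The Gauss norm $\|\cdot\|_G=\|\cdot\|_{0,1}$ extends multiplicatively to $\Omega(x)$. We write $\partial=d/dx$ and $\theta=x\partial$.

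A *chart* at $c$ consists of nonzero $\gamma_0,\gamma_1,\ldots\in\Omega$ and real numbers $\rho>0$, $\kappa\ge p$ with

$$\kappa^{-2k}\le\rho^k/|\gamma_k|_p\le\kappa^{-k}\qquad(k\ge0).$$

Its *disc* is $|x-c|_p\le\rho$. In a chart we put $u_k(g)=\gamma_kg_k$ and $\|g\|=\max_k|u_k(g)|_p$. A linear operator $T$ on $\Omega[x]$ is an *$s$-shift* if

$$|u_k(Tg)-u_{k+s}(g)|_p<\|g\|\qquad\text{for all }k\ge0,\ g\ne0.$$

Shifts do not increase the norm, and the product of an $s$-shift and an $s'$-shift is an $(s+s')$-shift.

The next two lemmas count zeros in a single disc. Differential operators serve a similar local purpose in (Balakrishnan & Dogra, 2019).

**Lemma 1.** *If $g$ has at least $Z$ zeros in the disc of a chart, then*

$$|u_l(g)|_p\le\kappa^{2l-Z}\|g\|\qquad(l\ge0). \tag{2.1}$$

*If $g\ne0$ is annihilated by an $s$-shift, then $\|g\|$ is attained only at indices $l<s$, and $g$ has fewer than $2s$ zeros in the disc.*

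**Proof.** Let $g\neq0$. Some $k\ge Z$ is central at radius $\rho$, so

$$\kappa^{-2l}|u_l(g)|_p\le|g_l|_p\rho^l\le|g_k|_p\rho^k\le\kappa^{-Z}\|g\|.$$

If an $s$-shift annihilates $g$, then $|u_{k+s}(g)|_p<\|g\|$ for all $k\ge0$. Applying (2.1) at an index $l$ that attains $\|g\|$ gives $Z\le2l<2s$. □

**Lemma 2.** *Let $L=\sum a_i\partial^i$ with $a_i\in\Omega[x]$, let $c,\pi\in\Omega$, and let $\sigma=|\pi|_p>0$. Suppose that for some $s$,*

$$\|a_s-a_s(c)\|_{c,\sigma}<|a_s(c)|_p,\qquad \sigma^{s-i}\|a_i\|_{c,\sigma}<|a_s(c)|_p\quad(i\ne s). \tag{2.2}$$

*Then $\gamma_k=k!\,\pi^k$, $\rho=\sigma/p^2$, $\kappa=p$ is a chart. In it, $\omega L$ is an $s$-shift for $\omega=\pi^s/a_s(c)$.*

**Proof.** The chart condition follows from $p^{-k}\le|k!|_p\le1$. Here $u_k(g)=\pi^kg^{(k)}(c)$, so $u_k(\pi g')=u_{k+1}(g)$ and $u_k((x-c)g)=\pi k\,u_{k-1}(g)$. Hence $\|a\,g^{(i)}\|\le\|a\|_{c,\sigma}\sigma^{-i}\|g\|$ for each polynomial $a$. By (2.2), the operator $\omega L-(\pi\partial)^s$ has norm less than $1$. □

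We also need that an operator of order $r$ cannot have $r+1$ accurate approximate solutions concentrated on nearby monomials.

**Lemma 3.** *Let $T=\sum_{i=0}^rb_i\partial^i$ with $b_i\in\Omega(x)$ and $\max_i\|b_i\|_G=1$. Let $G_0,\dots,G_r$ be polynomials with $\|G_j\|_G\le1$. Suppose that their reductions to the residue field are linearly independent, and that all exponents in these reductions lie in an interval of length $\Delta\ge1$. Then $\max_j\|TG_j\|_G\ge\Delta^{-r}$.*

**Proof.** Put $D_n=\partial^n/n!$. The inequality $\|D_nh\|_G\le\|h\|_G$ holds for polynomials, and by the Leibniz rule for rational functions.

We recall the estimate of (Dwork & Robba, 1980), with its proof. For linearly independent $y_0,\dots,y_r\in\Omega(x)$ there are $g_{n,i}\in\Omega(x)$ such that every $y$ in their span satisfies

$$D_ny=\sum_{i=0}^rg_{n,i}\,y^{(i)},\qquad\|g_{n,i}\|_G\le\max\{1,n\}^r. \tag{2.3}$$

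For $r=0$, take $g_{n,0}=D_ny_0/y_0$. For $r\ge1$, write $y=y_0w$, so that

$$D_ny=(D_ny_0)\,w+\sum_{m=1}^n\tfrac1m\,(D_{n-m}y_0)\,D_{m-1}w'.$$

Apply the induction hypothesis to $w'$, which lies in the span of the $r$ functions $(y_j/y_0)'$, $j\geq1$. Each $w^{(i)}$ is a combination of $y,\dots,y^{(i)}$ with coefficients of norm at most $\|y_0\|_G^{-1}$, and $|1/m|_p\le n$. This proves (2.3).

A nontrivial combination of the reduced $G_j$ is a power of $x$ times a nonzero polynomial of degree at most $\Delta$. It therefore vanishes at $1$ to order at most $\Delta$. Hence there are $n_0,\dots,n_r\le\Delta$ for which $U=(D_{n_l}G_j)_{l,j}$ satisfies $\|\det U\|_G=1$.

With $Y=(G_j^{(i)})_{i,j}$, (2.3) gives $Y^{-1}=U^{-1}(g_{n_l,i})_{l,i}$, whose entries have norm at most $\Delta^r$. The claim follows from $(b_0,\dots,b_r)=(TG_0,\dots,TG_r)Y^{-1}$. □

## 3. Zeros of polynomial solutions of differential equations

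Lemma 2 controls discs that are small compared with their distance from the zeros of the $a_i$. Around each of these points, however, there are infinitely many scales, and we must show that few of them carry zeros of $f$. We do this by Gaussian elimination on the coefficient recurrence. The treatment of small pivots is inspired by the multiscale analysis of (Fröhlich & Spencer, 1983).

**Proposition 4.** *Let $r\ge2$ and $W\ge88r^2$. Let $T=\sum_{j\in\mathbb Z}x^jQ_j(\theta)$ be a finite sum with*

$$\deg Q_j\le r,\qquad\|Q_0\|_G=1,\qquad\|Q_j\|_G\le p^{-W|j|}.$$

*Let $f=\sum_{b=0}^Nf_bx^b\ne0$ satisfy $Tf=0$. Let $V$ be the set of indices that are central for $f$, at the centre $0$, for some radius $p^t$ with $|t|\le W-88r^2$. Then*

$$\#V\le201\,r^{q+2}\log^{(q)}N\qquad(q\ge0).$$

**Proof.** Put $A=11r^2$ and $y_0=10r^2$, so that $W\ge8A$. We write $[x^a]g$ for the coefficient of $x^a$ in $g$. Since $x^i\partial^i=\theta(\theta-1)\cdots(\theta-i+1)$, the operator $T$ is normalized as in Lemma 3.

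*Step 1: elimination.* We maintain a set $B\subset\{0,\dots,N\}$, polynomials $G_b$ for $b\in B$, and a finite union $H\subset\mathbb R$ of compact intervals. For real $a,b$, let $\mu(a,b)$ be $W$ times the length of the part of the segment between $a$ and $b$ that lies outside $H$. This is a pseudometric. The invariants are

$$f=\sum_{b\in B}f_bG_b,\qquad[x^c]G_b=\delta_{b,c}\qquad(b,c\in B), \tag{3.1}$$

$$v([x^a]G_b)\ge\mu(a,b),\qquad v([x^a]TG_b)\ge\mu(a,b)\qquad(a\in\mathbb Z,\ b\in B). \tag{3.2}$$

They hold initially with $B=\{0,\dots,N\}$, $G_b=x^b$ and $H=\emptyset$.

As long as some $TG_b$ is nonzero, choose $(a_0,b_0)$ minimizing $w=v([x^{a_0}]TG_{b_0})$, and record $w(b_0)=w$. Remove $b_0$ from $B$, and replace each remaining $G_b$ by

$$G_b-m_bG_{b_0},\qquad m_b=\frac{[x^{a_0}]TG_b}{[x^{a_0}]TG_{b_0}}.$$

Add to $H$ the interval $\{z\in\mathbb R:\mu(z,b_0)\le2w\}$, and call the new pseudometric $\mu'$.

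The equation $[x^{a_0}]Tf=0$ gives $f_{b_0}=-\sum_{b\ne b_0}m_bf_b$, so (3.1) persists. Next, $v(m_b)\ge0$ by minimality, and $\mu(a_0,b_0)\le w$ by (3.2). Therefore

$$v(m_b)\ge\max\{0,\mu(a_0,b)-w\}\ge\max\{0,\mu(b_0,b)-2w\}=\mu'(b_0,b).$$

Since $\mu'\le\mu$, the triangle inequality gives (3.2) for $\mu'$.

The recorded values are nondecreasing. Put $w(b)=\infty$ for the indices that are never removed. By *stage $y$* we mean the state after all steps with $w<y$. At this stage $B$ equals $B_y=\{b:w(b)\ge y\}$, and $\|TG_b\|_G\le p^{-y}$ for $b\in B_y$.

Each step adds length $4w(b_0)/W$ to $H$, within the component containing $b_0$. Thus every component $J$ of $H$ at stage $y$ satisfies

$$W\cdot\operatorname{length}(J)\le4\sum_{b\in J}\min\{w(b),y\}. \tag{3.3}$$

*Step 2: the surviving indices are sparse.* We claim that for all $y\ge y_0$,

$$\text{every closed interval of length }2^{y/(2r)}\text{ contains at most }r\text{ points of }B_y. \tag{3.4}$$

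The values of $y$ for which a given set of $r+1$ indices violates (3.4) form a closed set. So if (3.4) fails, there is a least $y$ for which it fails. It therefore suffices to prove (3.4) for $y$, assuming it on $[y_0,y)$.

Under this assumption, every interval $J$ of length $\ell$ satisfies

$$\begin{aligned}\sum_{b\in J}\min\{w(b),y\}&=\int_0^y\#(B_z\cap J)\,dz\\&\le y_0(\ell+1)+\int_{y_0}^yr\big(1+\ell\,2^{-z/(2r)}\big)\,dz\le A\ell+2ry.\end{aligned} \tag{3.5}$$

By (3.3) and $W\ge8A$, the components of $H$ at stage $y$ have length at most $2ry/A\le y$. By (3.2), the reduction of $G_b$ then involves only exponents within distance $y$ of $b$. These reductions are linearly independent by (3.1).

Put $u=y/(2r)$, so that $u\ge5r\ge10$. If $r+1$ points of $B_y$ lay in an interval of length $2^u$, Lemma 3 would give $p^{-y}\ge(2^u+2y)^{-r}$. Hence

$$4^u\le2^u+4ru\le2^u+u^2\le2^{u+1},$$

which is false. Thus (3.4), (3.5) and the bound on the components hold for all $y\ge y_0$.

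*Step 3: central indices lie near surviving indices.* Fix $y\ge y_0$. At stage $y$, the components of $H$ that meet a segment of length $\ell$ lie in an interval of length $\ell+2y$. By (3.3) and (3.5),

$$\mu(a,b)\ge(W-4A)|a-b|-9Ay. \tag{3.6}$$

Let $k$ be central at radius $p^t$, where $|t|\le W-8A$. By (3.1) and (3.2), some $b\in B_y$ satisfies $|f_k|_p\le p^{-\mu(k,b)}|f_b|_p$. Centrality gives $|f_b|_p\le p^{|t||k-b|}|f_k|_p$. Hence $\mu(k,b)\le(W-8A)|k-b|$, and (3.6) yields $|k-b|\le3y$.

*Step 4: iteration.* Let $I$ be an interval of length $\Delta\ge1$, and choose $y=2ru$ with $u=5r+\log\Delta$. Then $\Delta\le2^{u-1}$ and $6y\le\frac{12}5u^2\le2^{u-1}$. By (3.4), at most $r$ points of $B_y$ lie within distance $3y$ of $I$. By Step 3, $V\cap I$ is covered by $r$ intervals of length

$$6y=60r^2+12r\log\Delta.$$

For $\Delta=200r^2\log^{(q)}N$, this length is at most $200r^2\log^{(q+1)}N$. By induction, $V$ is covered by $r^q$ intervals of length $200r^2\log^{(q)}N$. □

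**Theorem 5.** *For each finite extension $K$ of $\mathbb Q_p$ there is a constant $C_K$ with the following property. Let $r\ge2$, $d\ge1$, $N\ge2$, and let $0\ne f\in\Omega[x]$ have degree at most $N$ and satisfy a nontrivial equation (1.2) with $a_i\in\Omega[x]$. Then, for every $q\ge1$, $f$ has at most*

$$C_K\,d\,r^{q+5}\log^{(q)}N$$

*distinct zeros in $K$. In particular, it has at most $C_K\,d\,r^{5+\log^*N}$ of them.*

*For $f,a_i\in\mathbb C[x]$, the same bounds hold for the distinct algebraic zeros of degree at most $D$, with a constant depending only on $D$.*

**Proof.** Let $S$ consist of $0$ and the zeros of the nonzero $a_i$, so that $\#S\le(r+1)d+1$. For a zero $z\in K\setminus S$ of $f$, let $\delta=\delta(z)$ be its distance from $S$.

Choose $\sigma\in p^{\mathbb Q}$ with $\delta/p<\sigma<\delta$ such that the numbers $|a_i(z)|_p\sigma^{-i}$, for $a_i\ne0$, are distinct. Let $s$ be the index of the largest. Each nonzero $a_i$ has no zero in $|x-z|_p\le\sigma$, so $\|a_i-a_i(z)\|_{z,\sigma}<|a_i(z)|_p$. Thus (2.2) holds, and by Lemmas 1 and 2,

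$$f\text{ has fewer than }2r\text{ zeros in }|x-z|_p\le\delta(z)/p^3. \tag{3.7}$$

Group the zeros $z$ according to the set $S(z)$ of their nearest points in $S$. These sets are intersections of $S$ with discs, so any two are nested or disjoint. Hence there are at most $2\#S$ groups.

Fix a group and a point $\zeta$ of its set $S(z)$. Then $\delta(z)=|z-\zeta|_p$ throughout the group. The members with a given $\delta$ lie in one disc of $K$ of radius $\delta$, which splits into $p^{3[K:\mathbb Q_p]}$ discs of radius $\delta/p^3$. By (3.7), there are $\mathcal O_K(r)$ such members.

It remains to count the values $t=\log_p\delta(z)$ within the group. Let $t_1$ be the smallest and $t_2$ the largest. If $\delta(z)<\delta(z')$, then $\delta(z')=|z-z'|_p$. So all values except possibly $t_1$ lie in $\frac1e\mathbb Z$, where $e$ is the ramification index of $K$.

The discs about $\zeta$ of radii $p^{t_1}$ and $p^{t_2}$ meet $S$ in the same set. Consequently $\log_p\|a_i\|_{\zeta,p^t}$ is affine on $[t_1,t_2]$ for every $a_i\ne0$. Translate the variable so that $\zeta=0$, and write

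$$x^r\sum_ia_i\partial^i=\sum_ia_ix^{r-i}\,\theta(\theta-1)\cdots(\theta-i+1)=\sum_jx^jQ_j(\theta).$$

The falling factorials form a $\mathbb Z$-basis of $\mathbb Z[\theta]$, so

$$\max_j\|Q_j\|_G\,p^{jt}=\max_i\|a_i\|_{0,p^t}\,p^{(r-i)t}.$$

Hence $[t_1,t_2]$ splits into at most $r+1$ intervals with rational endpoints, on each of which one index $j_0$ attains the maximum on the left.

Write such an interval as $[t_0-W,t_0+W]$. Replace $x$ by $\xi x$, where $|\xi|_p=p^{t_0}$, and divide the operator by a suitable constant multiple of $x^{j_0}$. The result satisfies the coefficient conditions of Proposition 4.

At most $2(88r^2e+1)+1$ of our values $t$ lie within $88r^2$ of an endpoint. At each of the others, $f$ has at least two central indices, both in $V$. By monotonicity of central indices, there are at most $\#V$ such values.

A group therefore has $\mathcal O_K(r^{q+3}\log^{(q)}N)$ values of $t$. Multiplying by $\mathcal O_K(r)$ zeros per value and by $\mathcal O(rd)$ groups, and adding $\#S$, proves the bound. The complex case follows with $p=2$, as explained in Section 2. □

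**Corollary 6.** *Let $N\ge2$.*

*(a) Let $\mathcal F$ be any set of complex polynomials of degree at most $N$, each satisfying some nontrivial equation (1.2) with $r\le r_0$ and $d\le d_0$, where $r_0,d_0\ge1$. For each $q\ge1$, a linear combination of $M$ members of $\mathcal F$ is determined, as a polynomial, by its values at any $C(r_0,d_0,q)\,M^{q+6}\log^{(q)}N$ distinct rational nodes.*

*(b) There is an absolute constant $C$ such that every $M$-term expansion in the standard spherical harmonics $Y_l^m(\vartheta,\varphi)$, $l\le N$, is determined by its values on any grid of the following kind. The longitude $\varphi$ runs through $0,1,\dots,2M-1$ (in radians), and $\cos\vartheta$ runs through at least $CM^7\log N$ distinct rational numbers in $(-1,1)$.*

**Proof.** (a) The difference of two candidates is a sum of $n=2M$ polynomials, annihilated by nonzero operators $L_1,\dots,L_n$ of the given size. Put $r=2nr_0$ and $d=2nd_0$. We seek operators $U_j$ of order at most $r-r_0$, with coefficients of degree at most $d-d_0$, such that $U_1L_1=\dots=U_nL_n$. This linear system has a nonzero solution, because

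$$n(r-r_0+1)(d-d_0+1)>(n-1)(r+1)(d+1).$$

The common product is nonzero and annihilates the difference. Now apply Theorem 5.

(b) The difference of two candidates is $\sum_me^{im\varphi}(\sin\vartheta)^{|m|}g_m(\cos\vartheta)$, with at most $2M$ values of $m$. Each $g_m$ is a combination of at most $2M$ Gegenbauer polynomials. The numbers $e^{im}$ are distinct. If the difference vanishes on the grid, a Vandermonde system shows that every $g_m$ vanishes at all chosen values of $\cos\vartheta$. Apply (a) with $r_0=d_0=2$ and $q=1$. □

Part (a) covers, for example, sums of terms $P_n^{(\alpha,\beta)}(ax+b)$ in which the complex numbers $\alpha,\beta,a,b$ are unknown and vary from term to term.

## 4. Zeros of sparse classical expansions

From now on, $(P_n)$ is a fixed family of monic Jacobi, Laguerre or Hermite polynomials, with rational parameters $\alpha,\beta>-1$ where applicable. An *$M$-term expansion* is a sum (1.1) with at most $M$ terms. Let $L=a_2\partial^2+a_1\partial$ be a positive multiple, with $a_1,a_2\in\mathbb Z[x]$, of the respective operator

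$$(x^2-1)\partial^2+((\alpha+\beta+2)x+\alpha-\beta)\partial,\qquad-x\partial^2+(x-\alpha-1)\partial,\qquad-\partial^2+2x\partial.$$

Then $LP_n=\lambda_nP_n$ with integers $0=\lambda_0<\lambda_1<\cdots$.

In the Jacobi case, we may assume that $\alpha+\beta$ is zero or is not an integer. Indeed, by orthogonality, $P_n^{(\alpha,\beta)}$ has at most two terms in the basis with parameters $(\alpha+1,\beta)$. For $\alpha>0$, the same is true of $(1-x)P_n^{(\alpha,\beta)}$ in the basis with parameters $(\alpha-1,\beta)$, and symmetrically for $\beta>0$. A fixed number of these steps turns an integer $\alpha+\beta$ into $0$. This multiplies $f$ by a known polynomial and $M$ by a constant, which does not affect Theorems 9 and 10.

**Lemma 7.** *There is a prime $p$ for which the zeros of all $P_n$ form a bounded subset of $\Omega$.*

**Proof.** It suffices to bound the $p$-adic absolute value of the $j$-th coefficient below the leading one by $C^j$, uniformly in $n$. For Hermite polynomials take $p=3$, since their coefficients lie in $\mathbb Z[1/2]$. For Laguerre polynomials the coefficient is $\pm\binom nj\prod_{i<j}(n+\alpha-i)$, and any $p$ works.

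For Jacobi polynomials, made monic in the variable $(x-1)/2$, the coefficient is

$$\binom nj\prod_{i=0}^{j-1}\frac{n+\alpha-i}{2n+\alpha+\beta-i},$$

see (Szegő, 1975), formula (4.21.2). If $\alpha+\beta\notin\mathbb Z$, choose $p$ dividing its denominator. All denominators in the product then have absolute value greater than $1$.

If $\alpha+\beta=0$, choose $p=2$ and write the coefficient as

$$\frac{\prod_{i<j}(n+\alpha-i)}{j!}\,\prod_{i<j}\frac{n-i}{2n-i}.$$

Each even denominator $2(n-i')$ in the last product cancels against the numerator $n-i'$, up to a factor $2$. The absolute value is thus at most $(4\max\{1,|\alpha|_2\})^j$. □

We fix this prime. A chart is called *adapted* if $\omega L$ is an $s$-shift for some $s\in\{1,2\}$ and some $\omega$ with $|\omega|_p<1$.

**Lemma 8.** *For every sufficiently large $R$ there is $C_0=C_0(K,L,R)$ such that each of the sets*

$$\{x\in K:|x|_p\le R\},\qquad\{x\in K:|x|_p=\tau\}\quad(\tau>R) \tag{4.1}$$

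*is covered by the discs of at most $C_0$ adapted charts.*

**Proof.** First let $c$ be a zero of $a_2$. Then

$$L(x-c)^k=\lambda_k(x-c)^k+\nu_k(x-c)^{k-1},\qquad\nu_k=a_2'(c)\,k(k+\alpha)\in\mathbb Z,$$

with $\beta$ in place of $\alpha$ if $c=-1$. Put

$$\gamma_k=p^k\nu_1\cdots\nu_k=(p\,a_2'(c))^k\,k!^2\binom{k+\alpha}k.$$

The binomial coefficient is a nonzero rational number whose numerator and denominator grow at most exponentially. So $\kappa^{-k}\le|\gamma_k|_p\le1$ for some $\kappa\ge p$, and $\rho=\kappa^{-2}$ completes a chart. This chart is adapted, since

$$u_k(pLg)=u_{k+1}(g)+p\lambda_ku_k(g).$$

For Legendre polynomials and $c=1$, this identity is a rescaled form of the recursion for derivative values in (Peter, Plonka & Roşca, 2013).

Outside these discs, $|a_2(c)|_p$ is bounded below. Hence one small $\sigma$ gives (2.2), with $s=2$ and $|\omega|_p<1$, for all remaining $c$ with $|c|_p\le R$. The first set in (4.1) is compact, so finitely many charts cover it.

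For $|c|_p>R$, take $\sigma=\eta|c|_p$. Here $\eta$ is a fixed power of $p$ that is smaller than the $p$-adic absolute values of the leading coefficients of $a_1$ and $a_2$. In the Jacobi case,

$$\max\{\|a_2-a_2(c)\|_{c,\sigma},\ \sigma\|a_1\|_{c,\sigma},\ \sigma^2\}\le\eta|c|_p^2<|a_2(c)|_p.$$

In the other two cases, for large $R$,

$$\max\{\|a_1-a_1(c)\|_{c,\sigma},\ \sigma^{-1}\|a_2\|_{c,\sigma},\ \sigma\}\le\max\{\eta|c|_p,\eta^{-1}\}<|a_1(c)|_p.$$

Lemma 2, with $s=2$ or $s=1$ respectively, gives an adapted chart of radius $\eta|c|_p/p^2$. A bounded number of these discs covers each circle in (4.1). □

For $K=\mathbb Q_p$, we take all centres, all $\gamma_k$ and all $\omega$ rational. On a circle $|x|_p=p^n>R$, the centres can be taken as $jp^{-n}$ with bounded integers $j$.

In an adapted chart, let $\Lambda$ be monic of degree $M$ with $p$-adically integral coefficients. Then $T_\Lambda=\omega^M\Lambda(L)$ differs from $(\omega L)^M$ by an operator of norm less than $1$, so it is an $sM$-shift.

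An $M$-term expansion $f$ is annihilated by $T_{\Lambda^*}$, where $\Lambda^*(z)=\prod_j(z-\lambda_{e_j})$ is its annihilating polynomial, padded with factors $z$ to degree $M$. By Lemma 1, for $f\ne0$,

$$\|f\|=\max_{k<2M}|u_k(f)|_p,\quad\text{and }f\text{ has fewer than }4M\text{ zeros in the disc.} \tag{4.2}$$

**Theorem 9.** *Fix a Jacobi, Laguerre or Hermite basis with rational parameters $>-1$, and let $D\ge1$. There is a constant $C$ such that, for all $M\geq1$, a nonzero $M$-term expansion with complex coefficients and arbitrary degree*

*(a) has fewer than $CM^2$ distinct algebraic zeros of degree at most $D$;*

*(b) does not vanish at $CM$ consecutive terms of a nonconstant arithmetic progression of rational numbers.*

*Thus an $M$-term expansion is determined by its values at any $4CM^2$ distinct rational nodes, and at any $2CM$ equidistant rational nodes.*

**Proof.** Let $R$ be as in Lemma 8 and larger than the bound in Lemma 7. For $\tau>R$ we have $\|P_n-x^n\|_{0,\tau}<\tau^n$. So $f$ and $\sum c_jx^{e_j}$ have the same norm and the same central indices at radius $\tau$. In particular,

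$$\phi_f(t):=\log_p\|f\|_{0,p^t}=\max_j\big(e_jt-v(c_j)\big)\qquad(p^t>R). \tag{4.3}$$

This convex function has at most $M-1$ corners. For $t=\log_p|x|_p$ away from the corners, $\log_p|f(x)|_p=\phi_f(t)$. Thus at most $M$ of the sets (4.1) contain zeros of $f$. By (4.2), each contains fewer than $4C_0M$ zeros. This proves (a).

For (b), let $x_i=x_0+ih$. If $|h|_p<|x_0|_p$, all $x_i$ have the same absolute value. Otherwise, at least one of any two consecutive terms has absolute value $|h|_p$. So among $2n$ consecutive terms, at least $n$ lie in a single set (4.1), and (b) follows.

The last assertion follows by applying (a) and (b) to the difference of two expansions. □

## 5. Reconstruction scheme for arbitrary rational nodes

Let $K=\mathbb Q_p$, and let $f$ have rational coefficients. For a suitable constant $C$, any $CM^4$ distinct rational nodes contain

(i) $8M$ nodes in the disc of one adapted chart, or

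(ii) $9M^3$ nodes with distinct $p$-adic absolute values greater than $R$.

This follows from Lemma 8 and the pigeonhole principle. For $CM$ equidistant nodes, (i) always occurs, by the proof of Theorem 9(b).

In case (i) we write $[g]=\max_{k<2M}|u_k(g)|_p$. Let $\mathbb Z_{(p)}$ denote the rational numbers with denominator prime to $p$.

**Algorithm for reconstruction from rational nodes**

Input: $M$, a degree bound $N\ge M$, the nodes, and the exact values of $f$ at the nodes.

1. Select nodes as in (i) and go to step 2, or select nodes as in (ii) and go to step 3.

2. Put $\Lambda_0(z)=z^M$. For $n=0,1,2,\dots$ do the following.

   (a) Among the rational polynomials $g$ of degree at most $N$ that interpolate $f$ at the $8M$ nodes, find one that minimizes $\|T_{\Lambda_n}g\|$.

   (b) Find a monic $\Lambda\in\mathbb Z_{(p)}[z]$ of degree $M$ that minimizes $[T_\Lambda g]$. Reduce its coefficients modulo $p^{n+1}$ to obtain $\Lambda_{n+1}\in\mathbb Z[z]$.

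   (c) Put $E=\{0\le e\le N:|\Lambda_{n+1}(\lambda_e)|_p<\lambda_N^{-M}\}$. If an expansion with indices in $E$ interpolates $f$ at the $8M$ nodes, return it.

3. Order the nodes by $p$-adic absolute value. Form $M+1$ consecutive blocks of $M(M+3)$ nodes each, separated by single nodes $z_1,\dots,z_M$. Start with $E=\emptyset$ and repeat the following.

   (a) Let $m=\#E$. Compute the expansion $f_E$ with indices in $E$ that interpolates $f$ at $z_1,\dots,z_m$. If $g=f-f_E$ vanishes at all selected nodes, return $f_E$.

   (b) In each of the first $m+1$ blocks, find $M+2$ consecutive nodes $x$ with $g(x)\ne0$ for which the points $(\log_p|x|_p,\log_p|g(x)|_p)$ are collinear. Add the slopes of these lines to $E$.

Output: the indices $e_j$ and the coefficients $c_j$.

**Theorem 10.** *Fix a basis as in Theorem 9. There is a constant $C$ such that the algorithm recovers every $M$-term expansion with rational coefficients and degree at most $N$ from its exact values at any $CM^4$ distinct rational nodes, or at any $CM$ equidistant rational nodes. It is deterministic. For $M\le N$, its bit complexity is polynomial in $N$ and in the bit lengths of the nodes and of the coefficients.*

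**Proof.** Consider step 2. Both minimizations ask for a vector $y$, over $\mathbb Q$ or over $\mathbb Z_{(p)}$, that minimizes the $p$-adic maximum norm of $\mathbf Ay-\mathbf b$ with rational $\mathbf A,\mathbf b$. Gaussian elimination with pivots of largest $p$-adic absolute value diagonalizes $\mathbf A$ by transformations that are invertible over $\mathbb Z_{(p)}$. The problem then separates into coordinates. The entries that arise are quotients of minors, so this takes polynomial time.

We show by induction that

$$\|T_{\Lambda_n}f\|\le p^{-n}\|f\|. \tag{5.1}$$

This is clear for $n=0$. Given (5.1), let $h=f-g$ with $g$ from step 2(a). Since $f$ competes in that minimization, $\|T_{\Lambda_n}h\|\le p^{-n}\|f\|$.

The polynomial $h$ vanishes at $8M$ points of the disc, so (2.1) gives $|u_l(h)|_p\le\|h\|/p$ for $l<4M$. If $h\ne0$, its norm is therefore attained at an index $l\ge4M$. As $T_{\Lambda_n}$ is an $sM$-shift, it follows that

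$$\|h\|=\|T_{\Lambda_n}h\|\le p^{-n}\|f\|.$$

Every $T_\Lambda$ is a differential operator of order $2M$, so $[T_\Lambda h]$ depends only on the $u_l(h)$ with $l<4M$. Hence $[T_\Lambda h]\le p^{-n-1}\|f\|$ for every admissible $\Lambda$. In particular,

$$[T_{\Lambda^*}g]=[T_{\Lambda^*}h]\le p^{-n-1}\|f\|.$$

The minimizer $\Lambda$ in step 2(b) thus satisfies $[T_\Lambda f]\le p^{-n-1}\|f\|$. Since $T_\Lambda f$ is again an $M$-term expansion, (4.2) gives $\|T_\Lambda f\|=[T_\Lambda f]$. Reduction modulo $p^{n+1}$ changes $T_\Lambda f$ by at most $p^{-n-1}\|f\|$. This proves (5.1) for $n+1$.

For each $e\in E$, the number $\lambda_e$ lies at $p$-adic distance less than $1/\lambda_N$ from a zero of $\Lambda_{n+1}$. Distinct $\lambda_e$ are at distance at least $1/\lambda_N$, so $\#E\le M$. Any returned expansion therefore equals $f$, by (4.2) applied to the difference.

For termination, the coefficient of $P_{e_j}$ in $T_{\Lambda_n}f$ is $\omega^Mc_j\Lambda_n(\lambda_{e_j})$. It is obtained from $u_0,\dots,u_N$ by a rational linear form of polynomial bit length that does not depend on $n$. By (5.1), $|\Lambda_n(\lambda_{e_j})|_p\le p^{B-n}$ for all active $e_j$, with $B$ polynomially bounded. After polynomially many rounds, $E$ contains all active indices and the algorithm stops.

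Now consider step 3. We show that $E$ contains only active indices and grows in every round. By (4.3), a nonzero $m$-term expansion cannot vanish at all of $z_1,\dots,z_m$. So $f_E$ exists and is unique, and $g$ is an $M$-term expansion whose indices are active for $f$. For the same reason, $g$ vanishes at all selected nodes only if $g=0$.

Let $g\ne0$. At most $M-1$ nodes correspond to corners of $\phi_g$. The remaining nodes of a block form at most $M$ runs on linear pieces, so some run has length at least $M+2$. Hence the search in step 3(b) succeeds.

Conversely, among any $M+2$ collinear points, at least three lie on the graph of $\phi_g$. By convexity, their slope is a slope of $\phi_g$ within that block, and hence an active index. The zeros $z_1,\dots,z_m$ of $g$ force corners between the blocks. The $m+1$ slopes are therefore distinct, and one of them is new. So step 3 stops after at most $M+1$ rounds, each of polynomial cost. □

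## 6. An example with many $p$-adic zeros

Finally, we show that Theorem 5 must depend on $N$ over $\mathbb Q_p$. The example uses exponents of Liouville type, in the spirit of the transcendental entire solutions in (Boutabaa, 2001).

**Theorem 11.** *For every prime $p$ there are polynomials $f\in\mathbb Q[x]$ of arbitrarily large degree $N$ that satisfy an equation (1.2) with $r=4$ and $d=5$ and have at least $\log^*N$ distinct zeros in $\mathbb Q_p$.*

**Proof.** Given $m\ge1$, put $k_0=0$, $k_1=1$, $w_0=1$, and

$$k_{i+2}=k_i+(p-1)p^{w_i}\quad(0\le i\le m),\qquad w_{i+1}=w_i+(m-i)(k_{i+1}-k_i)\quad(0\le i<m).$$

By induction, both sequences are strictly increasing. Moreover, $k_{i+1}-k_i<p^{w_i}$ and $k_{i+1}-k_i\equiv\pm1\pmod{p(p-1)}$. With $N=k_m$, $a=k_{m+1}$ and $b=k_{m+2}$, let

$$f(x)=\sum_{k=0}^N\frac{x^k}{(k-a)(k-b)}.$$

Then $(1-x)(\theta-a)(\theta-b)f=1-x^{N+1}$. Applying $\theta(\theta-N-1)$ gives the required equation.

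At most one of $k-a$ and $k-b$ is divisible by $p$. For $k=k_i$, their product has valuation $w_i$. For $k_i<k<k_{i+1}$, its valuation is less than $w_i$, because $\{a,b\}\equiv\{k_i,k_{i+1}\}$ modulo $p^{w_i}$. The polygon through the points $(k_i,w_i)$ has the slopes $m,m-1,\dots,1$. So for $0\le i<m$, the central indices at radius $p^{-(m-i)}$ are exactly $k_i$ and $k_{i+1}$.

After normalization, $f(p^{m-i}x)$ reduces to a binomial whose exponents differ by a number prime to $p(p-1)$. This binomial has a simple zero in $\mathbb F_p^\times$. By Hensel's lemma, $f$ has a zero in $\mathbb Q_p$ of each valuation $1,\dots,m$.

From $w_i\le1+mk_i$ we get $k_{i+2}+1\le p^{3m(k_i+1)}$. The numbers $Y_i=6m(k_i+1)\log p$ therefore satisfy $Y_{i+2}\le Y_i2^{Y_i/2}\le2^{Y_i}$. Thus $\log^*N\le m/2+\log^*(12m\log p)\le m$ for large $m$. □

**Remark 12.** For fixed $r\ge4$ and $d\ge5$, the largest possible number of zeros in $\mathbb Q_p$ is at most $2^{\mathcal O(\log^*N)}$, and it is at least $\log^*N$ for infinitely many $N$. We do not know whether the number of *rational* zeros is bounded in terms of $r$ and $d$ alone. The linear dependence on $d$ in Theorem 5 is optimal, since every polynomial $f$ of degree $d$ solves $fy'-f'y=0$.

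**Remark 13.** The order $M$ for equidistant nodes is optimal, because fewer than $2M$ fixed linear measurements cannot distinguish all $M$-term expansions. We do not claim that the orders $M^2$ and $M^4$ for arbitrary nodes are optimal.

**Remark 14.** The sampling results concern exact data and assert no stability under real noise. The running time in Theorem 10 is polynomial in $N$ rather than in $\log N$. An exact value of $f$ at a rational node will in general already have a bit length of order $N$ or more.
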